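# How far can the shadow overlap be trained?

Claude

*Autonomous unpublished manuscript*

## 1 Motivation and contribution

The shadow overlap of Huang, Preskill and Soleimanifar (HPS) [1] compares a laboratory state with an $n$-qubit target $|\psi\rangle$, using single-qubit measurements and amplitude queries. HPS reported that, for suitable targets, it rises steadily as gates are added to a circuit. Salah, Cerf and Landman [2] studied it as a training objective. They introduced the *Walsh–Hadamard (WHT) degree* $d_\star$ of the target, and gave $d_\star=\mathcal O(\log n)$ as a criterion for the shallow circuits of [3] to avoid a barren plateau.

That criterion concerns the start of training. We ask about the end: *what is the largest shadow overlap that $s$ gates can reach, and how does it depend on the WHT degree?*

**Main results.** The maximally mixed state has shadow overlap $1/2$. We therefore write the best value at $s$ gates as $\frac12+\frac12\mathcal A_\psi(s)$, and call $\mathcal A_\psi$ the *learning curve*. **For phase states with rational phases, the WHT degree takes the place of the number of qubits in the worst-case learning curve.** We prove four statements.

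i) *Arbitrary targets (Theorem 1).* At polynomial size the worst-case curve is a staircase. For non-integer $c>1$, its value at $n^c$ gates is $(\eta_{\lceil c\rceil}+o(1))/\sqrt n$, where $\eta_t$ is the largest zero of the $t$-th Hermite polynomial. At $2^{\alpha n}$ gates it tends to an explicit constant $\Phi(\alpha)$.

ii) *Low WHT degree (Theorem 2).* On every phase state with rational phases and $d_\star\le d$, a circuit of $n\,\mathcal O(d/\ell)^\ell$ gates reaches $\Omega(\sqrt{\ell/d})$, and $n2^{\mathcal O(d)}$ gates prepare the state exactly. This tradeoff is optimal when $d\ge\sqrt{\ln n}$.

iii) *Dense graph and hypergraph states (Theorem 3).* For a random phase polynomial of degree $q$, the curve has order $n^{-1/2}+(s\log n)^{1/q}/n$.

iv) *Variance does not detect these differences (Proposition 1).* One fixed initialization gives variance $\Omega(1/n^2)$ for every target.

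The closest mathematical work bounds the top eigenvalue of a subset of the hypercube by its size [4, 5, 6]. We connect that problem to the shadow overlap and prove a version in which size is replaced by polynomial rank. The proof uses the compressions of Bollobás, Lee and Letzter [6]. We also use Chang's lemma [7] in its entropic form [8]. Ranks of polynomials on subsets were used for a different tail bound in [9], and our count of nonzero derivatives follows [10, 11]. Small-angle initialization is a known remedy for plateaus [12]. Evidence that circuits are hard to recover from classical shadows appears in [13]; it concerns the cost of the search, whereas we determine the value of the optimum.

## 2 The loss and its learning curve

Targets have nonzero amplitudes throughout. For a qubit $k$ and a setting $z$ of the other bits, let $|\Psi_{k,z}\rangle$ be the unit vector proportional to $\psi(z,0)|0\rangle+\psi(z,1)|1\rangle$. The shadow overlap of $\rho$ is $\operatorname{tr}(L\rho)$, where
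$$L=\frac1n\sum_{k=1}^n h_k,\qquad h_k=\sum_z|z\rangle\langle z|\otimes|\Psi_{k,z}\rangle\langle\Psi_{k,z}|.$$
Write $|\Psi_{k,z}\rangle\langle\Psi_{k,z}|=\frac12(\mathbb I+\sum_a r_k^a(z)\sigma^a_k)$. The WHT degree $d_\star$ is the largest Fourier degree of the functions $r_k^a$. Thus $L-\frac12$ is a combination of Pauli strings $Z_S\otimes\sigma_k^a$ with $|S|\le d_\star$ [2, Lemma 1].

The *advantage* of $\rho$ is $2\operatorname{tr}(L\rho)-1$. We define $\mathcal A_\psi(s)$ as the largest advantage obtainable from $|0\cdots0\rangle$ with at most $s$ arbitrary one- or two-qubit gates. Any connectivity is allowed, and so are ancillas, which are traced out.

A *phase state* has $\psi(x)=2^{-n/2}F(x)$ with $|F|=1$. It has *rational phases* if every $F(x)$ is a root of unity, of any order. For a phase state,
$$n(2L-\mathbb I)=D_FXD_F^\dagger,\qquad D_F=\operatorname{diag}(F),\quad X=\sum_k\sigma_k^x. \tag{1}$$
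Here $X$ is the adjacency matrix of the hypercube.

We first show that, with a suitable initialization, the WHT degree costs only a polynomial factor in the variance.

**Proposition 1 (A start without a plateau).** *Let $d\ge\max(d_\star,1)$ and $\sin^2\vartheta=1/(d+1)$. Prepare the qubits independently with Bloch vectors $(\sin\vartheta\cos\varphi_k,\sin\vartheta\sin\varphi_k,\pm\cos\vartheta)$, with uniform angles and signs. The shadow overlap then has variance at least $1/(8en(d+1))$. The choice $d=n-1$ works for all targets.*

*Proof.* Distinct non-identity Pauli strings have centered, uncorrelated expectation values. Each string in $L-\frac12$ has second moment at least $\frac12\sin^2\vartheta\cos^{2d}\vartheta\ge1/(2e(d+1))$. The squared Pauli coefficients sum to
$$2^{-n}\operatorname{tr}\big(L-\tfrac12\big)^2=\frac1{n^2}\sum_{j,k}\Big(2^{-n}\operatorname{tr}(h_jh_k)-\frac14\Big).$$
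The terms with $j=k$ equal $1/4$. For $j\ne k$, both projectors are block diagonal over the $2^{n-2}$ settings of the remaining bits. In each block they both fix the restriction of $\psi$, so $\operatorname{tr}(h_jh_k)\ge2^{n-2}$. The displayed quantity is therefore at least $1/(4n)$. ∎

## 3 Localization & a floor for every target

We identify bit strings with subsets of $[n]$. For $B\subseteq\{0,1\}^n$, let $\lambda(B)$ be the top eigenvalue of the induced subgraph.

Let $B_\ell$ be the Hamming ball of radius $\ell$. By symmetry, $\lambda(B_\ell)$ is the top eigenvalue of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{j(n-j+1)}$, $1\le j\le\ell$. With entries $\sqrt j$ instead, the eigenvalues would be the zeros of the probabilists' Hermite polynomial $\mathrm{He}_{\ell+1}$. Hence
$$\eta_{\ell+1}\sqrt{n-\ell}\le\lambda(B_\ell)\le\eta_{\ell+1}\sqrt n, \tag{2}$$
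where $\eta_2=1$, $\eta_3=\sqrt3$, $\eta_4=\sqrt{3+\sqrt6}$, and so on. The upper bound also holds for $\ell>n$.

Let $H$ be the binary entropy in bits, and define
$$\Phi(H(\delta))=2\sqrt{\delta(1-\delta)}\quad(0\le\delta\le\tfrac12),\qquad \Phi(u)=1\quad(u\ge1).$$
This function is nondecreasing and concave: on $[0,1]$ it inverts Wootters' convex formula for entanglement in terms of concurrence [14]. A test vector supported evenly on the last $\lfloor\sqrt n\rfloor$ rows of the tridiagonal matrix gives $\lambda(B_{\lfloor\delta n\rfloor})\ge n\Phi(H(\delta))-o(n)$ for fixed $0<\delta\le\frac12$. Conversely, Samorodnitsky [5, Theorem 1.4] proved that every nonempty $B$ satisfies
$$\lambda(B)\le n\,\Phi\big(\tfrac1n\log_2|B|\big). \tag{3}$$
For each constant $C$ we also have
$$\Phi\big(Cu\log_2(2/u)\big)=\mathcal O(\sqrt u)\qquad(0<u\le1), \tag{4}$$
because $H(2Cu)\ge Cu\log_2(2/u)$ for small $u$.

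**Proposition 2 (Floor).** *For every target and every $1\le\ell\le n$, some circuit with $\mathcal O(\ell|B_\ell|)$ gates has advantage at least $\lambda(B_\ell)/n$.*

*Proof.* We use a discrete form of IMS localization [15]. Let $g$ be the real unit top eigenvector of $B_\ell$, extended by zero. Put $\phi_y(x)=\psi(x)g(x\oplus y)$, so that $\sum_y\|\phi_y\|^2=1$. With $\pi=|\psi|^2$,
$$\langle\phi_y|\mathbb I-h_k|\phi_y\rangle=\sum_{\{x,x'\}}\frac{\pi(x)\pi(x')}{\pi(x)+\pi(x')}\big(g(x\oplus y)-g(x'\oplus y)\big)^2,$$
where the sum runs over edges in direction $k$. Summing the square over $y$ gives $2-2\langle g|\sigma_k^x|g\rangle$ for every such edge. The fractions sum to at most $1/4$. Thus
$$\sum_y\langle\phi_y|\mathbb I-L|\phi_y\rangle\le\tfrac12\big(1-\lambda(B_\ell)/n\big),$$
and some $\phi_y/\|\phi_y\|$ has the required advantage.

Up to bit flips, it remains to prepare an arbitrary state supported on $B_\ell$. Organize $B_\ell$ as a tree in which the parent of $T$ is $P=T\setminus\{\max T\}$. Use $\ell$ flag qubits, of which the first $|T|$ are set on the branch $|T\rangle$.

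Process the nonempty sets $T$ in order of size. Controlled on all qubits of $P$ being $1$, rotate qubit $\max T$ and flag $|T|$ within the span of $|00\rangle$ and $|11\rangle$. Among the branches already populated, only $P$ is affected. So $\mathcal O(\ell)$ gates move from $P$ to $T$ the weight needed by the subtree of $T$, with any desired phases on both branches. Finally, a reversible weight counter erases the flags with $\mathcal O(n\ell)$ gates. ∎

## 4 Rank & a ceiling for random targets

Let $\mathcal C$ be a linear space of functions $\{0,1\}^n\to\mathbb F_2$. We take as target the phase state with $F=(-1)^f$, for uniform $f\in\mathcal C$. For an edge $e=\{x,x'\}$ put $\partial_ef=f(x)+f(x')$. The operator (1) is then the signed adjacency matrix $X_f$ with entries $(-1)^{\partial_ef}$.

For a distribution $\mu$ on $\mathcal C$, let $\mathrm{KL}(\mu)$ be its relative entropy to the uniform distribution, in nats. Let $W_\mu$ be the weighted adjacency matrix with weights $w_e=|\mathbb E_\mu(-1)^{\partial_ef}|$, and set
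$$\Lambda(I)=\sup\{\|W_\mu\|:\mathrm{KL}(\mu)\le I\}.$$

**Lemma 1 (From information to gates).** *There is an absolute constant $C_1$ such that, for $n\ge2$, with probability at least $1-2^{-n}$,*
$$n\mathcal A_\psi(s)\le1+\Lambda(C_1s\ln s)\qquad\text{for all }s\ge n.$$

*Proof.* Fix $\rho$. The event $\operatorname{tr}(\rho X_f)>\Lambda(I)$ has probability below $e^{-I}$. Otherwise, conditioning on it would give a distribution $\mu$ with $\mathrm{KL}(\mu)\le I$ and
$$\Lambda(I)<\operatorname{tr}(\rho\,\mathbb E_\mu X_f)\le\|W_\mu\|.$$

A circuit with $s\ge n$ gates involves at most $3s$ qubits, so it has at most $(3s)^{2s}$ wirings. Round each gate to a $1/(2ns)$-net of $U(4)$. The outputs then form a $1/n$-net in trace norm with at most $e^{C_0s\ln s}$ elements. Since $\|X_f\|=n$, rounding changes $\operatorname{tr}(\rho X_f)$ by at most $1$. Take $C_1=C_0+2$ and a union bound over the net and over integers $s\ge n$. ∎

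Let $\mathcal P_q$ be the space of multilinear polynomials of degree at most $q$ over $\mathbb F_2$. The next lemma is our main combinatorial step. Even with size in place of rank, it extends the fixed-radius case of [6, Theorem 4] from sets of size $\mathcal O(n^{t-1})$ to sets of size $o(n^t)$. This extension is what makes the steps of the staircase flat.

**Lemma 2 (Eigenvalue versus rank).** *If the restrictions of $\mathcal P_q$ to $B$ span a space of dimension at most $R$, then for $2\le t\le q$,*
$$\lambda(B)\le\eta_t\sqrt n+\eta_q(t!R)^{1/(2t)}+(q!R)^{1/q}.$$

*Proof.* Down-compression in coordinate $i$ replaces the two sections $(B^0,B^1)$ of $B$ by $(B^0\cup B^1,B^0\cap B^1)$. A left shift, for $i<j$, replaces $j$ by $i$ in each member containing $j$ but not $i$, unless the result is already a member. Neither operation decreases $\lambda$ [6, Lemmas 6 and 7].

Down-compression does not increase the rank. To see this, let $N_q(B)$ be the dimension of the space of polynomials in $\mathcal P_q$ vanishing on $B$. If $p_0+x_ip_1$ vanishes on $B$, then $p_1$ vanishes on $B^0\cap B^1$. If moreover $p_1=0$, then $p_0$ vanishes on $B^0\cup B^1$. Therefore
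$$N_q(B)\le N_q(B^0\cup B^1)+N_{q-1}(B^0\cap B^1),$$
and the right side is exactly $N_q$ of the compressed set.

We may thus assume that $B$ is closed under taking subsets. The monomials indexed by members of $B$ are then independent on $B$, by triangularity. So $B$ has at most $R$ members of size at most $q$. Left shifts preserve this count and closure under subsets, so we may also assume that $B$ is stable under left shifts.

For $1\le j\le q$ put $m_j=\lfloor(j!R)^{1/j}\rfloor$. If a member of $B$ had $j$ elements above $m_j$, then $B$ would contain all $j$-subsets of $[m_j+j]$. There are at least $(m_j+1)^j/j!>R$ of these, which is impossible.

Now split the edges by their direction $k$.

- The directions $k\le m_q$ contribute norm at most $m_q$.
- The directions $m_q<k\le m_t$ form disjoint subgraphs of balls of radius $q-1$ in dimension at most $m_t$. By (2) they contribute at most $\eta_q\sqrt{m_t}$.
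- The remaining directions form disjoint subgraphs of balls of radius $t-1$, and contribute at most $\eta_t\sqrt n$. ∎

**Proposition 3 (Ceilings).** *Let $I\ge1$.*

*(a) If $\mathcal C\supseteq\mathcal P_q$ with $q\ge3$, then for $2\le t\le q$,*
$$\Lambda(I)\le\eta_t\sqrt n+\mathcal O_q\big(I^{1/(2t)}+I^{1/q}\big).$$

*(b) Split the qubits into $M$ blocks of size at most $b$. Let $\mathcal C$ consist of the sums $\sum_if_i$, where $f_i$ is any function of block $i$ with $f_i(0)=0$. Then*
$$\Lambda(I)\le M+Mb\,\Phi\big(\tfrac1b\log_2(1+2b^2I/M)\big).$$

*(c) If $\mathcal C=\mathcal P_2$, then $\Lambda(I)=\mathcal O(\sqrt{I+n})$.*

*Proof.* Fix $\mu$ with $\mathrm{KL}(\mu)\le I$, and let $G_\varepsilon$ be the graph of edges with $w_e\ge\varepsilon$. Linearly independent functionals $\partial_e$ are independent fair bits under the uniform distribution. Superadditivity of relative entropy and Pinsker's inequality give $\sum w_e^2/2\le I$ over any such family. Hence the functionals of $G_\varepsilon$ span a space of dimension at most $2I/\varepsilon^2$. This is Chang's lemma [7, 8].

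(a) On a connected component $B$ of $G_\varepsilon$, a function is determined by one value and its edge differences. So Lemma 2 applies to $B$ with $R=3I/\varepsilon^2$. The matrix $W_\mu$ is the integral over $\varepsilon\in(0,1]$ of the adjacency matrix of $G_\varepsilon$. Integrating the bound proves the claim, since $\varepsilon^{-1/t}$ and $\varepsilon^{-2/q}$ are integrable.

(b) Here $W_\mu=\sum_iW_i$, where $W_i$ acts on block $i$ and depends only on the law of $f_i$. The relative entropies $I_i$ of these laws sum to at most $I$.

In the cube of block $i$, edges of weight below $1/b$ contribute norm at most $1$. Each component of the other edges has at most $1+2b^2I_i$ vertices, because the edges of a spanning tree give independent functionals. By (3),
$$\|W_i\|\le1+b\,\Phi\big(\tfrac1b\log_2(1+2b^2I_i)\big).$$
Sum over $i$ and use concavity.

(c) The integral in (a) diverges for $q=2$, so we argue differently. Let $g\ge0$ be a unit top eigenvector of $W_\mu$, and put $\nu_e=2g(x)g(x')$. Then $\|W_\mu\|=\sum_e\nu_ew_e$, and the $\nu_e$ in each direction sum to at most $1$.

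Edges whose two values of $g$ differ by a factor above $n$ contribute at most $2$. At most $n^9$ edges have $\nu_e>n^{-8}$, and they contribute $\mathcal O(\sqrt n)$ by (3) and (4). Divide the other edges with $\nu_e>0$ into classes
$$\exp(-2\kappa)<\nu_e\le\exp(-\kappa),\qquad \kappa=8\ln n,\ 16\ln n,\ 32\ln n,\dots$$
The endpoints of class $\kappa$ lie in $V_\kappa=\{x:e^{-3\kappa}\le g(x)^2\le e^{-\kappa/2}\}$. Put $P_\kappa=\sum_{x\in V_\kappa}g(x)^2$. Each vertex lies in at most three of these sets, so $\sum_\kappa P_\kappa\le3$.

Fix a nonempty class, and let $c_k$ be the sum of its $\nu_e$ in direction $k$. Draw $\xi\in V_\kappa$ with probability $g^2/P_\kappa$, and let $p_k$ be the conditional probability that $\xi_k=1$ given the other bits. Then
$$(c_k/P_\kappa)^2\le\big(\mathbb E\,2\sqrt{p_k(1-p_k)}\big)^2\le\mathbb E\,4p_k(1-p_k)\le\mathbb E H(p_k).$$
These conditional entropies sum to at most the entropy of $\xi$, which is at most $\log_2|V_\kappa|\le5\kappa$. Thus
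$$\sum_kc_k^2\le5\kappa P_\kappa^2. \tag{5}$$

Let $I_k$ be the relative entropy, under $\mu$, of the coefficients of the monomials containing $x_k$. Each coefficient is counted at most twice, so Shearer's inequality gives $\sum_kI_k\le2I$.

Let $Y_k=\sum\pm\nu_e(-1)^{\partial_ef}$, summed over the edges of the class in direction $k$. Choose the signs so that $\mathbb E_\mu Y_k=\sum\nu_ew_e$. The variable $Y_k$ depends only on the coefficients just described, and $|Y_k|\le c_k$. For uniform $f$, the derivative in direction $k$ is a uniform affine function, so its values are pairwise independent. Hence $\mathbb EY_k^2\le e^{-\kappa}$, and $|Y_k|>e^{-\kappa/4}$ has uniform probability at most $e^{-\kappa/2}$.

By data processing, the same event has $\mu$-probability $\theta_k\le2(I_k+1)/\kappa$. In particular,
$$\sum_k\theta_k^2\le\sum_k\theta_k\le2(2I+n)/\kappa.$$
By Cauchy–Schwarz and (5), the class contributes at most
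$$ne^{-\kappa/4}+\sum_kc_k\theta_k\le ne^{-\kappa/4}+P_\kappa\sqrt{10(2I+n)}.$$
Summing over $\kappa$ completes the proof. ∎

The floor and the ceiling now meet, including their leading constants.

**Theorem 1 (Worst-case learning curve).** *Fix a non-integer $c>1$ and $0<\alpha<1$. As $n\to\infty$,*
$$\inf_\psi\mathcal A_\psi(n^c)=\frac{\eta_{\lceil c\rceil}+o(1)}{\sqrt n},\qquad\inf_\psi\mathcal A_\psi(2^{\alpha n})=\Phi(\alpha)+o(1).$$
*A phase state with independent uniform signs attains both values with probability $1-o(1)$.*

*Proof.* For the first lower bound, use Proposition 2 with $\ell=\lfloor c\rfloor$ and (2). For the second, take $\ell=\lfloor\delta n\rfloor$ with $H(\delta)<\alpha$, and let $H(\delta)$ approach $\alpha$.

For the upper bounds, use Lemma 1. In the first case, apply Proposition 3(a) with $t=\lceil c\rceil$ and a fixed $q>2c$. Since $I=\mathcal O(n^c\ln n)$, both error terms are $o(\sqrt n)$. In the second case, apply Proposition 3(b) with a single block. ∎

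For example, on these targets $n^{1.99}$ gates achieve asymptotically the same advantage as $n^{1.01}$ gates. With $n^{2.01}$ gates the advantage is larger by a factor $\sqrt3$.

## 5 The degree law

We now replace $n$ by the WHT degree. Fix a phase state and a base point $x$, and expand the phase around $x$:
$$F(x\oplus y)=\prod_{S\subseteq y}c_S(x),\qquad c_S(x)=\prod_{U\subseteq S}F(x\oplus U)^{(-1)^{|S\setminus U|}}.$$
Each nonempty $S$ with $c_S\ne1$ calls for a controlled phase, which costs $\mathcal O(|S|)$ gates. Low WHT degree makes most of these factors trivial.

**Lemma 3 (Few phases at a random base point).** *Suppose the phases are rational and $d_\star\le d$. For uniform $x$, every qubit $k$ and every $j\ge0$,*
$$\sum_{T\not\ni k,\ |T|=j}\Pr_x\big[c_{T\cup\{k\}}(x)\ne1\big]\le4^j\binom{3d}{j}.$$

*Proof.* The function $u(z)=F(z,1)/F(z,0)=r_k^x(z)+ir_k^y(z)$ has degree at most $d$. Its values are $N$-th roots of unity for some $N$. If $a$ is coprime to $N$, the Galois automorphism $\zeta\mapsto\zeta^a$ maps the Fourier coefficients of $u$ to those of $u^a$. So $u^a$ also has degree at most $d$.

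Every residue modulo $N$ is a sum of two or three units. Indeed, both lengths are possible modulo an odd prime power, and modulo a power of two the parity of the residue selects the length. The Chinese remainder theorem combines these representations. Therefore every power of $u$ has degree at most $3d$, and so does each indicator
$$\mathbf 1[u=\zeta]=\frac1N\sum_{a=0}^{N-1}\zeta^{-a}u^a.$$

Let $V$ be the vector of these indicators, regarded as a function of $x$. It has unit length. Put
$$\Delta_TV(x)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}V(x\oplus U).$$
Then $c_{T\cup\{k\}}(x)=\prod_\zeta\zeta^{\pm(\Delta_TV(x))_\zeta}$, with the sign determined by $x_k$. If this is not $1$, then $\Delta_TV(x)$ is a nonzero integer vector. The sum in the lemma is therefore at most
$$\sum_{|T|=j}\mathbb E\|\Delta_TV\|^2=4^j\sum_S\binom{|S|}j\|\widehat V(S)\|^2\le4^j\binom{3d}j.\qquad∎$$

**Theorem 2 (Degree law).** *There are absolute constants $K\ge3$ and $C$ with the following properties. Let $1\le d<n$, and put $s_0=n$ and $s_\ell=n(Kd/\ell)^\ell$ for $1\le\ell\le d$.*

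*(a) Every phase state with rational phases and $d_\star\le d$ can be prepared exactly with $nK^d$ gates, and satisfies*
$$\mathcal A_\psi(s_\ell)\ge\frac1{21}\sqrt{\frac{\ell+1}d}\qquad(0\le\ell\le d).$$

*(b) If $d\ge\sqrt{\ln n}$, one such state satisfies $\mathcal A_\psi(s_\ell)\le C\sqrt{(\ell+1)/d}$ for all $0\le\ell\le d$.*

*Proof.* (a) Put $p=(\ell+1)/(400d)$, and let $\mu_p$ be the product distribution with bias $p$. Consider
$$\phi(x\oplus y)=\sqrt{\mu_p(y)}\prod_{S\subseteq y,\ |S|\le\ell+1}c_S(x).$$
By (1), with $y$ drawn from $\mu_p$ on the bits other than $k$,
$$\langle\phi|2h_k-\mathbb I|\phi\rangle=2\sqrt{p(1-p)}\;\mathbb E_y\operatorname{Re}\prod_{T\subseteq y,\ |T|>\ell}c_{T\cup\{k\}}\ \ge\ 2\sqrt{p(1-p)}\,(1-2\beta_k).$$
Here $\beta_k$ is the sum of $p^{|T|}$ over the sets $T\not\ni k$ with $|T|>\ell$ and $c_{T\cup\{k\}}\ne1$. Lemma 3 gives
$$\mathbb E_x\beta_k\le\sum_{j>\ell}(12epd/j)^j\le\sum_{j\ge1}(12e/400)^j<\tfrac1{10}.$$

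Preparing $\phi$ takes $n+\mathcal O(G)$ gates, where $G$ is the sum of $|S|$ over the nontrivial factors with $2\le|S|\le\ell+1$. If $\ell=0$ then $G=0$. Otherwise,
$$\mathbb E_xG\le n\sum_{j=1}^\ell4^j\binom{3d}j\le n(12ed/\ell)^\ell.$$
By Markov's inequality, some $x$ has both $\frac1n\sum_k\beta_k\le\frac14$ and $G\le2\mathbb EG$. Its advantage is at least $\sqrt{p(1-p)}\ge\frac1{21}\sqrt{(\ell+1)/d}$.

For exact preparation, take $p=1/2$ and keep every factor. Then $\mathbb E_xG\le n5^{3d}$. A large enough $K$ covers both gate counts.

(b) Take the random target of Proposition 3(b), with $b=d+1$ and $M=\lceil n/b\rceil$. It has $d_\star\le d$, and $Mb\le2n$.

Put $u=(\ell+1)/b$ and $I=C_1s_\ell\ln s_\ell$. Since $\ln s_\ell\le d^2+d\ln K$,
$$\log_2(1+2b^2I/M)\le\log_2(s_\ell/n)+\mathcal O(\log b)=\mathcal O\big(bu\log_2(2/u)\big).$$
Lemma 1, Proposition 3(b) and (4) now give $\mathcal A_\psi(s_\ell)\le3/b+\mathcal O(\sqrt u)$, simultaneously for all $\ell$. ∎

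Part (a) also holds for arbitrary real phases when each $|\Psi_{k,z}\rangle$ depends on at most $d$ bits, because $V$ then has degree at most $d$. This includes the local phase states of [2].

Every target with rational phases that passes the criterion of [2] therefore has a polynomial-size circuit. A shallow circuit, however, may achieve almost nothing on it.

**Corollary 1 (The curve at logarithmic degree).** *There are phase states with signs $\pm1$ and $d_\star<\log_2n$ such that $\mathcal A_\psi(n^{1+\alpha})\to\Phi(\alpha)$ for every fixed $0<\alpha<1$. In particular, every circuit with $n^{1+o(1)}$ gates has shadow overlap at most $\frac12+o(1)$.*

*Proof.* Use random blocks of size $b=\lfloor\log_2n\rfloor$, with at most one smaller block. Lemma 1 and Proposition 3(b) give the upper bound, since $Mb/n\to1$ and the argument of $\Phi$ tends to $\alpha$. For the lower bound, apply Proposition 2 to each full block with radius $\lfloor\delta b\rfloor$, where $H(\delta)<\alpha$, and leave the remaining qubits in $|0\rangle$. ∎

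These targets are also certifiable: by (1), the spectral gap of $L$ is $1/n$.

## 6 Graph and hypergraph states

A uniform $f\in\mathcal P_q$ gives a random graph state (up to Pauli $Z$ gates) when $q=2$, and a random hypergraph state when $q\ge3$. The quadratic coefficients multiply each $r_k^x$ by a uniform character. So $d_\star=\Theta(n)$ with high probability, and these targets fail the criterion of [2].

**Theorem 3 (Dense phase polynomials).** *Fix $q\ge2$. With probability $1-o(1)$ over $f\in\mathcal P_q$, simultaneously for all $n\le s\le n^q/\log n$,*
$$\mathcal A_\psi(s)=\Theta_q\!\left(\frac1{\sqrt n}+\frac{(s\log n)^{1/q}}n\right).$$
*For fixed non-integer $1<c<q/2$, moreover, $\mathcal A_\psi(n^c)=(\eta_{\lceil c\rceil}+o(1))/\sqrt n$.*

*Proof.* The upper bound follows from Lemma 1, using Proposition 3(a) with $t=q$ when $q\ge3$ and Proposition 3(c) when $q=2$. The last assertion follows as in Theorem 1. The lower bound $\Omega(n^{-1/2})$ is Theorem 2(a) with $\ell=0$ and $d=n-1$.

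For the other term, the state $D_F|+\rangle^{\otimes m}|0\rangle^{\otimes(n-m)}$ has advantage $m/n$. We prepare it with $\mathcal O_q(m^q/\log m)$ gates by the standard table method (compare [16]). On the first $m$ variables, write
$$f=f(0)+\sum_{|T|\le q-1}x_T\,a_T(x),$$
where $x_T=\prod_{i\in T}x_i$ and each $a_T$ is a linear form. Compute all the $x_T$ into ancillas, at cost $\mathcal O_q(m^{q-1})$. Split the variables into groups of size $\lceil\frac12\log_2m\rceil$ and compute all parities within each group, at cost $\mathcal O(m^{3/2})$. Each $T$ now needs one controlled-$Z$ gate per group. Apply these gates and uncompute the ancillas.

Taking $m$ to be a small constant multiple of $(s\log n)^{1/q}$ finishes the proof. ∎

For $q\ge3$ the curve thus follows the Hermite staircase up to about $n^{q/2}$ gates, and then rises as a power law. In particular, the polynomial-size worst case of Theorem 1 is attained by targets that themselves have polynomial-size circuits. For these families we can also describe the training process.

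- *The power law can be reached from loss values alone.* Take the sets $T$ with $1\le|T|\le q$ in order of size. Put only the qubits of $T$ in $|+\rangle$, apply the phases already learned, and add a controlled phase $\theta$ on $T$. If $f_T$ is the coefficient of $x_T$, the advantage is
$$\tfrac{|T|}n\Big(1-2^{1-|T|}\big(1-\cos(\theta-\pi f_T)\big)\Big).$$
So $\mathcal O_q(n^2\log n)$ shots per coefficient determine all the coefficients with high probability.

- *The optimal use of amplitude queries has an exact constant.* Allow circuits of any size, but only $Q=\lfloor\gamma\binom nq\rfloor$ adaptive classical queries, with $0<\gamma<1$ fixed. (One HPS shot uses two queries.) The best expected advantage is then $\gamma^{1/q}+o(1)$. Given the answers, $f$ is uniform on a coset, so $w_e\in\{0,1\}$ and the edges of weight $1$ span dimension at most $Q$. Lemma 2 with $R=Q+1$ and $t=q$ gives the upper bound. Querying all strings of weight at most $q$ on the first $(\gamma^{1/q}-o(1))n$ bits attains it.

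The lower bounds in Theorems 1 and 2 assert that good circuits exist; we do not claim that gradient ascent on a fixed ansatz finds them. We also leave open whether Theorem 2(a) extends to all targets of WHT degree $d$, with unequal magnitudes or irrational phases.
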